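# The Statistical Price of Adam's Stability Constant: Tight Bounds for Full-Batch Logistic Regression under a Euclidean Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

With a stability constant $\epsilon>0$, Adam has the same limiting implicit bias as gradient descent on linearly separable data. This paper determines how many samples and iterations are needed to benefit from that bias. We study full-batch Adam with the logistic loss and fixed $0\le\beta_1\le\beta_2<1$. The data lie in a Euclidean unit ball of any dimension and have Euclidean margin $\gamma$, where $\epsilon\le\gamma\le1/2$. Given $t\gtrsim\epsilon^{-3}$ iterations and the best nonincreasing learning rates, the worst-case number of samples needed for test error below $1/10$ is
$$\Theta\Big(\frac1{\gamma^2}+\frac1{\gamma\epsilon\ln^2t}\Big).$$
Given $n$ samples, with $\gamma^{-2}\lesssim n\lesssim 1/(\gamma\epsilon\ln^2(1/\epsilon))$, the worst-case number of iterations is $\exp(\Theta(1/\sqrt{\gamma\epsilon n}))$. A single distribution gives the lower bound for all nonincreasing schedules, and learning rates of order $\epsilon$ attain it. The same construction shows that a recent test error guarantee for one-pass minibatch Adam must depend polynomially on $1/\epsilon$.

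## 1 Introduction

Adam (Kingma & Ba, 2015) rescales each coordinate of an averaged gradient. Writing $f_k$ for the negative gradient at step $k$, its recursion is
$$w_{s+1}=w_s+\eta_su_s,\qquad u_s=\frac{m_s}{\sqrt{v_s}+\epsilon},\qquad m_s=\sum_{k\le s}a_{s,k}f_k,\qquad v_s=\sum_{k\le s}b_{s,k}f_k^2. \tag{1}$$
Operations are coordinate-wise, and
$$a_{s,k}=\frac{(1-\beta_1)\beta_1^{s-k}}{1-\beta_1^{s+1}},\qquad b_{s,k}=\frac{(1-\beta_2)\beta_2^{s-k}}{1-\beta_2^{s+1}}.$$
On separable data, the stability constant $\epsilon$ decides where the iterates go. Under suitable learning rates, Adam maximizes the $\ell_\infty$ margin when $\epsilon=0$ (Zhang et al., 2024) and the Euclidean margin when $\epsilon>0$ (Wang et al., 2022). For gradient descent (GD), a Euclidean margin $\gamma$ gives small test error from roughly $\gamma^{-2}$ samples in any dimension (Shamir, 2021). We ask whether Adam inherits this guarantee.

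Our starting point is *Understanding Adam through the Lens of Duality* (Anonymous, n.d.). Its Theorem 5 assumes a Euclidean margin $\gamma$ and examples of $\ell_1$ norm at most $R$. It bounds the test error of the best iterate of one-pass minibatch Adam by $\mathcal O(R^2/(\epsilon^2\gamma^3\sqrt n))$. Its Theorem 6 shows that stochastic and full-batch Adam need $\Omega(d)$ samples on the uniform distribution over the standard basis of $\mathbb R^d$.

That distribution has Euclidean margin $d^{-1/2}$. The lower bound is therefore $\Omega(\gamma^{-2})$, and it applies equally to GD. It leaves open whether Adam pays anything extra under a Euclidean margin, and whether $\epsilon$ belongs in the upper bound.

**Contribution.** We answer both questions for linear predictors and the logistic loss, with fixed $\beta_1\le\beta_2$ and $\epsilon\le\gamma\le1/2$.

1. **A dimension-free norm bound (cf. Section 3).** Take nonincreasing learning rates below a small multiple of $\epsilon$. Then full-batch Adam reaches training loss $L$ with Euclidean norm $\mathcal O(\gamma^{-1}\ln(1/L)+(\gamma\epsilon)^{-1/2})$. The first term is familiar from GD. The second bounds the entire effect of coordinate-wise normalization.

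2. **Test error (cf. Section 4).** In the same setting, this gives a high probability test error bound with no dependence on the dimension or on $\ell_1$ norms.

3. **Matching lower bounds (cf. Section 5).** For $\Lambda\ge1$ and $n\lesssim1/(\gamma\epsilon\Lambda^2)$, we construct a distribution on which, with probability at least $1/2$, full-batch Adam has test error at least $1/10$ for its first $(\epsilon/\gamma)e^\Lambda$ iterations. This holds for all nonincreasing schedules at once, so neither tuning them nor stopping early helps. Together with the upper bound, it gives the two laws in the abstract. The construction also shows that the factor $\epsilon^{-2}$ in the minibatch bound above cannot be replaced by $o(\epsilon^{-1/2})$.

Section 2 fixes notation, Sections 3–5 present the results, and Sections 6 and 7 discuss related work and open problems. Deferred proofs are in the appendix.

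## 2 Preliminaries

**Notation and Assumptions.** An unsubscripted norm is Euclidean. A labeled example $(x,y)$ is represented by $z=yx$, and $z_1,\dots,z_n$ are drawn independently from a distribution $\mathcal D$ on $\mathbb R^d$. Define
$$\ell(h)=\ln(1+e^{-h}),\qquad \widehat{\mathcal R}(w)=\frac1n\sum_i\ell(\langle w,z_i\rangle),\qquad \operatorname{err}(w)=\Pr_{z\sim\mathcal D}(\langle w,z\rangle\le0).$$
Unless stated otherwise, $f_s=-\nabla\widehat{\mathcal R}(w_s)$. We take $w_0=0$ and $\eta_s>0$, and write
$$L_s=\widehat{\mathcal R}(w_s),\qquad T_t=\sum_{s<t}\eta_s.$$

Throughout, $0\le\beta_1\le\beta_2<1$ and $0<\epsilon\le\gamma\le1/2$. Constants in asymptotic notation depend only on $(\beta_1,\beta_2)$. Set
$$C=\sqrt{\frac{1-\beta_1}{1-\beta_2}},\qquad \eta_\star=\frac{(1-\sqrt{\beta_2})^2}{192\,C}\,\epsilon.$$

**Assumption 1.** *There is a unit vector $u^\star$ such that $\|z\|\le1$ and $\langle u^\star,z\rangle\ge\gamma$ almost surely.*

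## 3 A Dimension-Free Norm Bound

Anonymous (n.d.) derives GD from a squared Euclidean dual objective and SignGD from an $\ell_1$ dual objective. Without averaging, Adam's update is
$$\phi(f)=\frac f{|f|+\epsilon}.$$
This is the gradient of $\sum_j\big(|f_j|-\epsilon\ln(1+|f_j|/\epsilon)\big)$, which is quadratic near zero and grows like $\|f\|_1$. The next theorem bounds how far the $\ell_1$ part can carry the iterates.

**Theorem 1.** *Suppose Assumption 1 holds and the learning rates are nonincreasing with $\eta_0\le\eta_\star$. Let $\theta_t=\ln(8/L_t^2)$. Then full-batch Adam satisfies, for every $t$,*
$$\|w_t\|\le\frac{5\theta_t}\gamma+\frac7{\sqrt{\gamma\epsilon}},\qquad \gamma T_tL_t\le27\theta_t^2 .$$

We sketch the proof, which is in Appendix C. It rests on the identity
$$\|f-\epsilon\phi(f)\|_1=\langle f,\phi(f)\rangle. \tag{2}$$
The left side measures the deviation from GD with learning rate $\eta_s/\epsilon$. The right side is the rate at which the loss decreases.

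Consider the potential $T_sL_s+\frac\epsilon2\|w_s-\bar w\|^2$ for a comparator $\bar w$. By eq. (2), the deviation from GD raises it at rate at most $\|w_s-\bar w\|_\infty\langle f_s,\phi(f_s)\rangle$. The decrease of the loss lowers it at rate about $T_s\langle f_s,\phi(f_s)\rangle$. Normalization gives $\|w_s\|_\infty\le T_s+1$, so the leading terms cancel. Moving $\bar w$ outward as the loss falls avoids additional logarithmic factors.

## 4 Test Error with Full-Batch Gradients

**Theorem 2.** *In the setting of Theorem 1, fix a deterministic schedule and a time $t$ with $\gamma T_t>1$. With probability at least $1-\delta$,*
$$\operatorname{err}(w_t)\le\frac{40}{\gamma\sqrt n}+\frac{140}{\sqrt{\gamma\epsilon n}\,\ln(\gamma T_t)}+\frac6{(\gamma T_t)^{1/10}}+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

*Proof.* We use the standard margin bound for data in the unit ball (Mohri et al., 2018, Corollary 5.11). For fixed $W,\rho>0$, with probability at least $1-\delta$, all $w$ with $\|w\|\le W$ satisfy
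$$\operatorname{err}(w)\le\frac{|\{i:\langle w,z_i\rangle\le\rho\}|}n+\frac{2W}{\rho\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

The loss is nonincreasing by Lemma 7 below, so $\theta_t\ge2$. Theorem 1 then gives $\gamma T_t\le10\theta_t^2e^{\theta_t/2}\le e^{5\theta_t/2}$, that is, $\theta_t\ge\frac25\ln(\gamma T_t)$. Hence
$$\|w_t/\theta_t\|\le W:=\frac5\gamma+\frac{17.5}{\sqrt{\gamma\epsilon}\,\ln(\gamma T_t)}.$$
Since $\ell(h)\ge e^{-h}/2$ for $h\ge0$, the fraction of examples with $\langle w_t,z_i\rangle\le\theta_t/4$ is at most
$$2e^{\theta_t/4}L_t\le6e^{-\theta_t/4}\le6(\gamma T_t)^{-1/10}.$$
Apply the margin bound to $w_t/\theta_t$ with $\rho=1/4$. $\square$

The second term of Theorem 2 decays only logarithmically in time. The next section shows that, at constant error, this term is necessary.

## 5 Lower Bounds

**Theorem 3.** *There is a constant $c>0$, depending only on $(\beta_1,\beta_2)$, with the following property. Let $\Lambda\ge1$ and $n\le c/(\gamma\epsilon\Lambda^2)$. Then some distribution satisfies Assumption 1, has $d=\mathcal O(n(1+\gamma^2\Lambda^2))$ and $\|z\|_1=\mathcal O(1+\gamma\Lambda)$, and obeys both statements below.*

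1. *(Full batch.) With probability at least $\max\{1/2,1-e^{-n/32}\}$, the following holds simultaneously for all schedules that are nonincreasing or bounded by $c/\gamma$:*
$$\operatorname{err}(w_t)\ge\frac1{10}\qquad\text{whenever}\qquad\min\{t,\gamma T_t\}\le\frac\epsilon\gamma e^\Lambda .$$

2. *(One pass.) Split the sample into $n/B$ minibatches of size $B$, each used for one step. With probability at least $1-(n/B)e^{-B/32}$, every schedule has $\operatorname{err}(w_t)\ge1/10$ for all $t\le n/B$ with $\gamma T_t\le\Lambda$.*

Two remarks relate this to Anonymous (n.d.).

1. Take $\gamma=1/2$, $d\le1/\epsilon$, $t\ge1/\epsilon$ and $\Lambda=2\ln t$. Part 1 shows that Adam needs $\Omega(d/\ln^2t)$ samples in dimension $d$. Dimension dependence thus occurs at constant Euclidean margin, where GD has none.

2. Take $\gamma=1/2$, $\Lambda=1$ and $n=\Theta(1/\epsilon)$, so that $R\ge1$ can be taken constant. The hyperparameters of that paper's Theorem 5 have $B=t=\sqrt n$ and $T_t\le\epsilon^2\sqrt n\le1$. By Part 2, every iterate has error at least $1/10$, with probability tending to one as $\epsilon\to0$. The factor $\epsilon^{-2}$ in that theorem therefore cannot become $o(\epsilon^{-1/2})$.

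We sketch the construction, which is analyzed in Appendix D. Every example has value $\gamma$ in one signal coordinate. One common example also has tiny positive entries in $\Theta(n)$ blocks of coordinates. Each of $\Theta(n)$ rare examples is negative on one block and positive on private coordinates of its own.

Normalization limits the speed of the signal coordinate, so fitting the common example takes cumulative step size of order $1/\gamma$. In this time its tiny entries, amplified by $1/\epsilon$, lower the margin of every unseen rare example by a large multiple of $\Lambda$. The rare examples in the sample compensate through their private coordinates. Afterwards the training loss is small, and the signal grows only logarithmically in time.

To combine the bounds, say that Adam *learns with $(n,t)$* if some nonincreasing schedule makes full-batch Adam achieve $\operatorname{err}(w_t)<1/10$ with probability at least $3/4$, for every $d$ and every distribution satisfying Assumption 1. The schedule may depend on $(n,t,\gamma,\epsilon,\beta_1,\beta_2)$. Let $n^\star(t)$ be the least such $n$ for a given $t$, and let $t^\star(n)$ be the least such $t$ for a given $n$.

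**Corollary 4.** *There is a constant $C_1$, depending only on $(\beta_1,\beta_2)$, such that*
$$n^\star(t)=\Theta\Big(\frac1{\gamma^2}+\frac1{\gamma\epsilon\ln^2t}\Big)\qquad\text{for }t\ge C_1\epsilon^{-3},$$
$$\ln t^\star(n)=\Theta\Big(\frac1{\sqrt{\gamma\epsilon n}}\Big)\qquad\text{for }\frac{C_1}{\gamma^2}\le n\le\frac1{C_1\gamma\epsilon\ln^2(1/\epsilon)}.$$

*Proof.* For the upper bounds, take $\eta_s=\eta_\star$ and $\delta=1/4$. If $C_1$ is large and $t\ge C_1\epsilon^{-3}$, then $\gamma T_t\ge\epsilon\eta_\star t\ge t^{1/3}$. All four terms in Theorem 2 are then below $1/40$ once $\gamma^2n$ and $\gamma\epsilon n\ln^2t$ exceed an absolute constant. This proves the first upper bound. It also proves the second, because $\ln(1/\epsilon)=\mathcal O(1/\sqrt{\gamma\epsilon n})$ in the stated range.

For the first lower bound, Theorem 3 with $\Lambda=2\ln t$ excludes $n\le c/(4\gamma\epsilon\ln^2t)$. The standard basis example of Anonymous (n.d.), with $d=\lfloor\gamma^{-2}\rfloor$, excludes $n\le d/2$, since unseen coordinates stay at zero.

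For the second, take $\Lambda=\sqrt{c/(\gamma\epsilon n)}$. This is at least $2\ln(1/\epsilon)$ when $C_1$ is large, so Theorem 3 excludes all $t\le e^{\Lambda/2}$. $\square$

With $\eta_s=\eta_\star$, Theorem 1 gives $L_t<(\ln2)/n$, and hence zero training error, within $\mathcal O(n\ln^2(2n)/(\gamma\epsilon))$ iterations. For constant $\gamma$ and a large constant $n$, Adam therefore fits the sample in $\mathcal O(1/\epsilon)$ iterations, but in the worst case needs $\exp(\Theta(\epsilon^{-1/2}))$ iterations to generalize.

## 6 Further Related Work

**The stability constant.** The closest work on the role of $\epsilon$ is Fan & Szepesvári (2026). They fix a dataset, take learning rates proportional to $s^{-a}$ with $1/3<a<1$, and let $\epsilon\to0$. They show that reaching a suitable target Euclidean margin takes $\epsilon^{-\Theta(1)/(1-a)}$ iterations, and they relate this delay to grokking. Their constants depend on the data. We fix only the margin and bound the test error, and the worst-case delay is then exponential in $\epsilon^{-1/2}$.

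Comparing Adam with $\phi$ is a technique used by them and by Anonymous (n.d.), building on Zhang et al. (2024). The displacement bound in Lemma 5 adapts an argument of Xie & Li (2024). Fan & Szepesvári also prove a version for $\epsilon>0$.

**Generalization of adaptive methods.** Wilson et al. (2017) give a least squares problem on which adaptive methods with $\epsilon=0$ overfit. We borrow their use of features private to individual examples. Zou et al. (2023) separate Adam from GD for two-layer networks. These results do not determine the sample complexity as a function of $\epsilon$ and training time.

**Gradient descent.** Tracking the distance to a multiple of $u^\star$ is standard for GD on separable data (Ji & Telgarsky, 2018; Shamir, 2021). Eq. (2) is what carries this argument through coordinate-wise normalization.

## 7 Concluding Remarks and Open Problems

Under a Euclidean margin, optimally tuned full-batch Adam behaves in the worst case as if it had to estimate about $1/(\gamma\epsilon\ln^2t)$ additional parameters. Our constants are not optimized, so the bounds give scaling laws rather than numerical predictions for default hyperparameters.

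Three questions remain open. The lower bound covers arbitrarily large constant learning rates, but the upper bound needs $\eta_0=\mathcal O(\epsilon)$, and larger rates may cost more samples. The bounds match at constant error, and we have not determined the sharp dependence on a vanishing target error. Finally, our minibatch lower bound covers one pass with bounded cumulative step size, and we have no matching result for general minibatch training.

## A Organization

Appendix B proves two facts about a single coordinate of Adam. Appendix C proves Theorem 1, and Appendix D proves Theorem 3. Define
$$\mu=1-\beta_1,\qquad\kappa=\frac1{(1-\sqrt{\beta_1})\sqrt{1-\beta_2}},\qquad\bar\eta=\sup_s\eta_s,\qquad c_t=\sum_{s<t}\eta_sa_{s,0}.$$
Both families of weights in eq. (1) sum to one over $k$. Their formulas give $a_{s,s}\ge\mu$ and, for $k\le r\le s$,
$$a_{s,k}\le C^2b_{s,k},\qquad a_{s,k}\le\beta_1^{s-r}a_{r,k},\qquad(1-\beta_2)\beta_2^{s-r}b_{r,k}\le b_{s,k}\le\beta_2^{s-k}. \tag{3}$$

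Let $q(h)=-\ell'(h)=1/(1+e^h)$. Then $q(h)\le\min\{1,\ell(h),e^{-h}\}$ and $\ell''\le\min\{q,1/4\}$, and $\ln q$ is $1$-Lipschitz.

## B Technical Lemmas

In this appendix, $f_k$, $u_s$ and $w_s$ denote one coordinate, and $|f_k|\le1$.

**Lemma 5.** *For all $s$, $|u_s|\le C$. If the schedule is nonincreasing, then*
$$|w_t|\le T_t+\frac{\eta_0}{(1-\beta_2)^{3/2}\epsilon}.$$

*Proof.* Jensen's inequality and eq. (3) give $m_s^2\le\sum_ka_{s,k}f_k^2\le C^2v_s$, which proves the first claim.

For the second, let $\epsilon'=(1-\beta_2)\epsilon^2$, $\chi=(\beta_2-\beta_1)/(1-\beta_2)$ and $Q_{-1}=\epsilon'$, and set
$$\tilde v_s=\mu\sum_{k\le s}\beta_1^{s-k}f_k^2,\qquad P_s=\epsilon'+(1-\beta_2)\sum_{k\le s}\beta_2^{s-k}f_k^2,\qquad Q_s=\beta_1Q_{s-1}+\mu P_s.$$
Since $1-\beta_2\le1-\beta_2^{s+1}\le1-\beta_1^{s+1}$, we have $u_s^2\le\tilde v_s/P_s$.

Let $F(x)$ be the generating function of $P_s-\epsilon'$. Those of $\tilde v_s$ and $P_s-Q_{s-1}$ are, respectively,
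$$\frac{\mu(1-\beta_2x)}{(1-\beta_2)(1-\beta_1x)}F(x)\qquad\text{and}\qquad\frac{1-x}{1-\beta_1x}F(x).$$
Comparing them gives $\tilde v_s+\epsilon'=P_s+\chi(P_s-Q_{s-1})$. By $1-1/x\le\ln x$ and concavity of the logarithm,
$$u_s^2\le1+\chi\ln\frac{P_s}{Q_{s-1}}\le1+\frac\chi\mu\ln\frac{Q_s}{Q_{s-1}}.$$
Now use $|u_s|\le(1+u_s^2)/2$ and sum by parts. Since $\epsilon'\le Q_s\le1+\epsilon'$ and $\chi/\mu\le1/(1-\beta_2)$,
$$|w_t|\le T_t+\frac{\eta_0\ln(1+1/\epsilon')}{2(1-\beta_2)}.$$
The claim follows from $\ln(1+x^2)\le2x$ for $x\ge0$. $\square$

The next lemma bounds how far momentum carries a coordinate after its gradient becomes small.

**Lemma 6.** *Let $0\le r<t$. Suppose $0\le f_k\le F$ for all $k$, and $f_k\le\xi$ for $r<k<t$, where $\xi\ge0$. Then*
$$w_t\le w_r+\bar\eta\min\Big\{\kappa C,\frac F{\mu\epsilon}\Big\}+\frac{T_t\xi}\epsilon. \tag{4}$$
*If the schedule is nonincreasing, then also*
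$$w_t\le\kappa w_r+\frac{c_tF}\epsilon+\frac{T_t\xi}\epsilon. \tag{5}$$

*Proof.* Split the numerator of each update according to $k$. The terms with $k>r$ contribute at most $T_t\xi/\epsilon$ to $w_t$. For $s\ge r$, eq. (3) and $\beta_1\le\beta_2$ give
$$\frac{\sum_{k\le r}a_{s,k}f_k}{\sqrt{v_s}+\epsilon}\le\min\Big\{\frac{\beta_1^{(s-r)/2}u_r}{\sqrt{1-\beta_2}},\ \frac{\beta_1^{s-r}F}\epsilon\Big\}.$$
Multiplying by $\eta_s$ and summing proves eq. (4).

For eq. (5), use the first of these bounds with $r-1$ in place of $r$. The terms with $k<r$ then contribute at most $w_{r-1}+\kappa\eta_{r-1}u_{r-1}\le\kappa w_r$ to $w_t$, and they contribute nothing if $r=0$. The term $k=r$ contributes at most $c_tF/\epsilon$, because $\eta_{r+i}a_{r+i,r}\le\eta_ia_{i,0}$. $\square$

## C The Norm Bound

Assume the setting of Theorem 1, and define
$$G_s=\frac1n\sum_iq(\langle w_s,z_i\rangle),\qquad\phi_s=\phi(f_s),\qquad E_s=\langle f_s,\phi_s\rangle=\sum_j\frac{f_{sj}^2}{|f_{sj}|+\epsilon}.$$
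Eq. (2) holds because $f-\epsilon\phi(f)=f|f|/(|f|+\epsilon)$. Assumption 1 gives $\|f_s\|\ge\langle f_s,u^\star\rangle\ge\gamma G_s$. Using $\epsilon\le\gamma$, we obtain
$$G_s\le\min\{1,L_s\},\qquad\epsilon\|\phi_s\|^2\le E_s,\qquad E_s\ge\frac{\|f_s\|^2}{\|f_s\|+\epsilon}\ge\frac{\gamma G_s^2}2. \tag{6}$$

**Lemma 7.** *Let $e_s=(|f_s|+\epsilon)(u_s-\phi_s)$, coordinate-wise. For all $s$,*
$$\|e_s\|\le\frac{G_s\sqrt{\epsilon E_s}}{12},\qquad\|u_s\|\le2\sqrt{E_s/\epsilon},\qquad L_{s+1}\le L_s-\eta_sE_s\Big(1-\frac{G_s}6\Big).$$

*Proof.* Let $\alpha=\eta_\star/\epsilon$. Every step has length at most $\alpha$, because $\|m_k\|\le1$. We prove the first two claims by induction, assuming them for all $k<s$.

The map $x\mapsto x/\sqrt{|x|+\epsilon}$ is $\epsilon^{-1/2}$-Lipschitz, and $\widehat{\mathcal R}$ is $\frac14$-smooth. So for $k<s$,
$$\sqrt{E_{k+1}}\ge\sqrt{E_k}-\frac{\eta_k\|u_k\|}{4\sqrt\epsilon}\ge\Big(1-\frac\alpha2\Big)\sqrt{E_k}\ge e^{-\alpha}\sqrt{E_k}.$$
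It follows that $\|w_{s-i}-w_s\|\le2\alpha ie^{\alpha i}\sqrt{\epsilon E_s}$. As $\ln q$ is $1$-Lipschitz,
$$\|f_{s-i}-f_s\|\le G_se^{\alpha i}\|w_{s-i}-w_s\|\le2\alpha ie^{2\alpha i}G_s\sqrt{\epsilon E_s}.$$

Direct calculation gives $e_s=m_s-f_s+u_s(|f_s|-\sqrt{v_s})$. By the triangle inequality and eq. (3), both $\|m_s-f_s\|$ and $\|\sqrt{v_s}-|f_s|\|$ are at most $\sum_i\beta_2^{i/2}\|f_{s-i}-f_s\|$. Our choice of $\alpha$ ensures $\sqrt{\beta_2}e^{2\alpha}\le(1+\sqrt{\beta_2})/2$. Therefore
$$\|e_s\|\le4C\alpha G_s\sqrt{\epsilon E_s}\sum_{i\ge0}i\Big(\frac{1+\sqrt{\beta_2}}2\Big)^i\le\frac{16C\alpha}{(1-\sqrt{\beta_2})^2}G_s\sqrt{\epsilon E_s}=\frac{G_s\sqrt{\epsilon E_s}}{12}.$$
Then $\|u_s\|\le\|\phi_s\|+\|e_s\|/\epsilon\le2\sqrt{E_s/\epsilon}$, which completes the induction.

For the last claim,
$$\langle f_s,u_s\rangle=E_s+\langle\phi_s,e_s\rangle\ge E_s(1-G_s/12).$$
The second-order Taylor remainder of the loss is at most $\frac12e^\alpha G_s\eta_s^2\|u_s\|^2\le4\alpha\eta_sG_sE_s\le\eta_sG_sE_s/12$. $\square$

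**Proof of Theorem 1.** By Lemma 7 the loss is nonincreasing, so $\theta_s$ is nondecreasing and at least $2$. Define
$$\bar w_s=\frac{\theta_s}\gamma u^\star,\qquad V_s=T_sL_s+\frac\epsilon2\|w_s-\bar w_s\|^2,\qquad V=\max_{s\le t}V_s.$$

*One step.* Fix $s<t$. Since $T_sG_s\le V$, Lemma 7 gives
$$T_{s+1}L_{s+1}-T_sL_s\le\eta_s\big(L_s-T_sE_s+E_sV/6\big). \tag{7}$$
We have $\widehat{\mathcal R}(\bar w_s)\le e^{-\theta_s}=L_s^2/8$. Convexity, eq. (2) and Lemma 5 therefore give
$$L_s+\epsilon\langle\phi_s,w_s-\bar w_s\rangle\le\frac{L_s^2}8-\langle f_s-\epsilon\phi_s,w_s-\bar w_s\rangle\le\frac{L_s^2}8+E_s\Big(T_s+1+\frac{\theta_s}\gamma\Big). \tag{8}$$
By Lemma 7 and eq. (6), the error due to averaging satisfies
$$\epsilon\langle u_s-\phi_s,w_s-\bar w_s\rangle\le\|e_s\|\sqrt{2V/\epsilon}\le\frac{E_s}6\sqrt{V/\gamma}\le\frac{E_s}{12}\Big(V+\frac1\gamma\Big). \tag{9}$$

The quadratic term $\frac\epsilon2\eta_s^2\|u_s\|^2$ is at most $2\eta_s^2E_s$. Replacing $\bar w_s$ by $\bar w_{s+1}$ costs at most $\sqrt{2\epsilon V}(\theta_{s+1}-\theta_s)/\gamma$, because $\|x\|^2-\|y\|^2\le2\|x\|\|x-y\|$. Combining these two bounds with eqs. (7)–(9), the terms $T_sE_s$ cancel, and
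$$V_{s+1}-V_s\le\frac{\eta_sL_s^2}8+\eta_sE_s\Big(\frac V4+\frac{2\theta_s}\gamma\Big)+\frac{\sqrt{2\epsilon V}}\gamma(\theta_{s+1}-\theta_s). \tag{10}$$

*Summation.* Lemma 7 gives $\eta_sE_s\le1.2(L_s-L_{s+1})$, so
$$\sum_s\eta_sE_s\le1,\qquad\sum_s\eta_sE_s\theta_s\le1.2\int_0^1\ln(8/x^2)\,dx\le5.$$
Since $L_s\le\min\{1,V/T_s\}$ for $1\le s\le t$ and the schedule is nonincreasing,
$$\sum_{s<t}\eta_sL_s^2\le\eta_0+\int_0^\infty\min\{1,V^2/x^2\}\,dx=\eta_0+2V.$$
Also $V_0\le\sqrt{2\epsilon V}\theta_0/\gamma$. Summing eq. (10) up to the index that attains $V$ yields
$$V\le\frac V2+\frac{10.5}\gamma+\frac{\sqrt{2\epsilon V}\,\theta_t}\gamma,\qquad\text{and hence}\qquad\sqrt V\le\frac{\sqrt{8\epsilon}\,\theta_t}\gamma+\sqrt{\frac{21}\gamma}.$$
The first claim follows from $\|w_t\|\le\theta_t/\gamma+\sqrt{2V/\epsilon}$. The second follows from $T_tL_t\le V$, $\epsilon\le\gamma$ and $\theta_t\ge2$. $\square$

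## D The Lower Bound

This appendix proves Theorem 3. Since $\operatorname{err}(w_0)=1$, we take $t\ge1$.

### D.1 Construction

Let $K=\lceil200/\mu\rceil$. Let $M\ge\max\{\kappa,16C^2/\mu\}$ be a large constant, fixed in Appendix D.3, that depends only on $(\beta_1,\beta_2)$. Set $c=1/(20KM^2)$ and
$$A=M\Lambda,\qquad N=5n,\qquad D=\lceil400K\gamma^2A^2\rceil,\qquad\sigma=\frac1{2\sqrt{KD}},\qquad\tau=4K\epsilon\gamma A\sigma.$$
These choices and the hypothesis on $n$ give
$$\tau\le\frac\epsilon{10},\qquad\frac{\tau\sigma D}\epsilon=\gamma A,\qquad\frac\tau\sigma\le\frac1{NA}. \tag{11}$$

The coordinates consist of a signal coordinate $0$ and, for each $j\in[N]$, a shared block $\mathcal S_j$ of size $D$ and a private block $\mathcal P_j$ of size $KD$. Define
$$z^0=\gamma\mathbf 1_{\{0\}}+\tau\sum_{j=1}^N\mathbf 1_{\mathcal S_j},\qquad z^j=\gamma\mathbf 1_{\{0\}}-\sigma\mathbf 1_{\mathcal S_j}+\sigma\mathbf 1_{\mathcal P_j}\quad(j\in[N]).$$
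The common example $z^0$ has probability $7/8$. Each rare example $z^j$ has probability $1/(8N)$.

By eq. (11), $\|z^0\|^2\le\gamma^2+\epsilon\gamma$, and $\|z^j\|^2\le\gamma^2+1/2$ by the choice of $\sigma$. So Assumption 1 holds with $u^\star=\mathbf 1_{\{0\}}$. The dimension is $1+N(K+1)D$, and all $\ell_1$ norms are at most $\gamma+\sqrt{KD}$, as required.

Let $p_j$ be the empirical frequency of $z^j$. By the inequalities of Markov and Hoeffding, $p_0\ge3/4$ with probability at least $\max\{1/2,1-e^{-n/32}\}$. We condition on this event, and the rest of the argument is deterministic.

Call $j\in[N]$ *seen* if $p_j>0$. The unseen examples have total probability at least $\frac18\cdot\frac45=\frac1{10}$. It suffices to show that all of them are misclassified.

### D.2 Dynamics and the early phase

Coordinates in the same block remain equal. Write $x_s^j$ and $y_s^j$ for the values of $w_s$ on $\mathcal S_j$ and $\mathcal P_j$, and set
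$$S_s=\gamma(w_s)_0,\qquad X_s^j=\sigma Dx_s^j,\qquad Y_s^j=\sigma KDy_s^j.$$
Then
$$\langle w_s,z^0\rangle=S_s+\tau D\sum_jx_s^j,\qquad\langle w_s,z^j\rangle=S_s-X_s^j+Y_s^j.$$

Let $q_s^j=q(\langle w_s,z^j\rangle)$. The negative gradient on the signal coordinate, on $\mathcal S_j$ and on $\mathcal P_j$ is, respectively,
$$\gamma\sum_{j\ge0}p_jq_s^j,\qquad p_0\tau q_s^0-p_j\sigma q_s^j,\qquad p_j\sigma q_s^j.$$
In particular, $S_s$ and $y_s^j$ are nonnegative and nondecreasing. Define
$$\bar q_s^j=\sum_ka_{s,k}q_k^j,\qquad J_t=\gamma A\sum_{s<t}\eta_s\bar q_s^0.$$
Writing $\Delta$ for the increment from $s$ to $s+1$, eq. (11) gives four comparisons.

- **(a)** For all $j\in[N]$, $\Delta X^j\le\Delta J$. Indeed, the numerator of the shared update is at most $\tau\bar q_s^0$, and its denominator is at least $\epsilon$.

- **(b)** For unseen $j$, $Y^j=0$ and $\Delta X^j\ge\frac23\Delta J$. Here the numerator is at least $\frac34\tau\bar q_s^0$, and the denominator is at most $1.1\epsilon$.

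- **(c)** For seen $j$, $\Delta Y^j\ge\frac K2\gamma A\eta_s\bar q_s^j$. Since $p_j\sigma\ge\tau$, the private update is at least $p_j\sigma\bar q_s^j/(p_j\sigma+\epsilon)\ge\tau\bar q_s^j/(1.1\epsilon)$.

- **(d)** For all $j\in[N]$, $\Delta x^j\ge-1.1\Delta y^j$. The shared numerator is at least the negative of the private one. By the triangle inequality, the two values of $\sqrt{v_s}$ differ by at most $\tau$. So the private denominator is at most $1.1$ times the shared one.

By (b), it remains to prove
$$S_t<\tfrac23J_t. \tag{12}$$

Lemma 5, (a) and eq. (11) give $\langle w_s,z^0\rangle\le C\gamma T_s+J_s/A\le2C\gamma T_s$. Thus $\bar q_s^0\ge\mu q(1)\ge\mu/4$ whenever $2C\gamma T_s\le1$. Summing over these steps,
$$J_t\ge\frac{\mu A}{8C}\min\{\gamma T_t,1\}. \tag{13}$$
If $\gamma T_t\le\Lambda$, then $J_t\ge\frac{\mu M}{8C}\gamma T_t\ge2C\gamma T_t\ge2S_t$, and eq. (12) follows.

This argument used only (a), (b) and $|u_s|\le C$. All three hold for minibatch gradients, under any schedule, provided every minibatch contains at least a $3/4$ fraction of copies of $z^0$. Hoeffding's inequality and a union bound therefore prove Part 2.

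### D.3 The late phase

Fix $t$ as in Part 1, with $\gamma T_t>\Lambda$, and write $J=J_t$. By eq. (13), $J\ge\mu A/(8C)$. There are two cases.

- *Small steps:* $\gamma A\bar\eta\le\mu J/50$. This includes every schedule bounded by $c/\gamma$, since $c\le\mu^2/(400C)$.

- *Large steps:* $\gamma A\bar\eta>\mu J/50$. The schedule is then nonincreasing, so $\bar\eta=\eta_0$. As $q_0^0=1/2$, we have $\gamma A\eta_0\le\gamma Ac_t\le2J$.

In both cases $\gamma\bar\eta\le2J/A$. Define a margin threshold $H$ and an error allowance $\omega$ by
$$H=\Lambda+\ln A,\qquad\omega=H+1+\gamma\bar\eta.$$
Then
$$\frac\omega J\le\frac{8C}\mu\Big(\frac1M+\frac{1+\ln A}A\Big)+\frac2A.$$
Since $A\ge M$, we can fix $M$ so that $\omega\le J/(100\kappa C)$.

The hypothesis on $t$ implies $\gamma T_t\le(1+\gamma\bar\eta)(\epsilon/\gamma)e^\Lambda$. Hence
$$\gamma AT_te^{-H}\le\omega,\qquad\frac{\gamma^2T_te^{-H}}\epsilon\le\omega. \tag{14}$$

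The first two steps below show that the other coordinates never subtract more than $0.58J$ from a training margin. The third shows that the signal then stalls too early to correct the unseen examples.

**Step 1: the common example.** For seen $j$, let $r<t$ be the last index with $\langle w_r,z^j\rangle\le H$. It exists because $w_0=0$. By (a), $Y_r^j\le H+J\le2J$.

Apply Lemma 6 to $y^j$ with $F=p_j\sigma$ and $\xi=p_j\sigma e^{-H}$. Use eq. (4) for small steps and eq. (5) for large steps. With eq. (14), either case gives
$$y_t^j\le\kappa y_r^j+\frac{p_j\sigma}{\epsilon\gamma A}(2J+\omega).$$
At most $n$ indices are seen, and their frequencies sum to at most $1/4$. By eq. (11), $K\ge200$ and $A\ge\kappa$,
$$\tau D\sum_jy_t^j\le\frac{2\kappa n\tau}{K\sigma}J+\frac{2J+\omega}4\le0.505J.$$
By (d) and the monotonicity of $y^j$,
$$\langle w_s,z^0\rangle\ge S_s-0.56J\qquad\text{for all }s\le t. \tag{15}$$

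**Step 2: the seen rare examples.** We claim that
$$X_s^j-Y_s^j\le0.58J\qquad\text{for seen }j\text{ and all }s\le t. \tag{16}$$
This is trivial at $s=0$. For large steps, (c) gives $Y_1^j\ge K\gamma A\eta_0/4\ge J$, and the claim follows from (a).

For small steps, let $r\le s$ be the last index with $X_r^j-Y_r^j\le0.56J$. For $r<k\le s$, eq. (15) gives $\langle w_k,z^j\rangle\le\langle w_k,z^0\rangle$, so $q_k^j\ge q_k^0$. By (a), (c) and eq. (3), the increment of $X^j-Y^j$ at any step $r\le i<s$ is at most
$$\gamma A\eta_i(\bar q_i^0-\bar q_i^j)\le\gamma A\bar\eta\sum_{k\le r}a_{i,k}\le\gamma A\bar\eta\beta_1^{i-r}.$$
These increments sum to at most $\gamma A\bar\eta/\mu\le0.02J$, which proves eq. (16).

**Step 3: the signal.** Let $r<t$ be the last index at which some training example has margin at most $H$. By eqs. (15) and (16), $S_r\le H+0.58J$. For $r<k<t$, the negative gradient in the signal coordinate is at most $\gamma e^{-H}$. Eqs. (4) and (14) now give
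$$S_t\le S_r+\kappa C\gamma\bar\eta+\frac{\gamma^2T_te^{-H}}\epsilon\le0.58J+3\kappa C\omega\le0.61J<\tfrac23J.$$
This is eq. (12), and it completes the proof of Theorem 3. $\square$
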